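\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\phiD}{\varphi_{\rm D}}

\begin{document}

\title{When Is the Equal-Finish Split Age-Optimal in Partial Offloading Mobile Edge Computing?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single divisible task is completed fastest when its local and offloaded parts finish together. We ask whether this equal-finish split also minimises the mean age of information (MAoI) of a stream of tasks. Tasks arrive as a Poisson process, have independent sizes with a common law of finite variance, and are all split in one fixed ratio. The local processor, transmitter and edge server are first-come-first-served queues with service times proportional to the data they receive. We prove that the equal-finish split is exactly optimal if and only if the task generation rate is at most an explicit threshold. For exponential sizes, it is optimal for every channel and edge server if and only if the unsplit local load is at most $2/3$. When the rate is optimised too, the optimal balance between the two branches is a continuous monotone function of their relative speed, and we identify all of its flat steps. There is one step for continuous sizes, a sequence of steps for constant sizes, and a devil's staircase for geometric sizes. Finally, with optimised rates, the equal-finish split loses at most a factor $1.494\ldots$ over all such size laws and all speeds, and this constant is sharp.
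\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} status updates are useful only after they have been processed. Their freshness is measured by the age of information (AoI), the time since the newest fully processed update was generated \cite{kaul}. In mobile edge computing (MEC), a user equipment (UE) can process part of a data-partitioned task itself while a base station (BS) processes the rest. The designer then chooses the computing offloading ratio (COR) and the task generation rate (TGR) to minimise the mean AoI (MAoI). For one task in an empty system, divisible load theory says to choose the COR so that both parts finish at the same time \cite{cheng,dlt}. For a stream, queueing seems to favour the remote branch, because its transmitter and edge server can work on different tasks at once. It is therefore natural to ask when, and by how much, the equal-finish split should be abandoned.

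Several works have studied the AoI under partial offloading. In \cite{kuang,tang}, the two parts of a task are processed one after the other. Work \cite{tang} obtained the COR minimising the mean peak AoI for exponential service times, and used it to approximate the MAoI-optimal COR. In \cite{fidler,rossi}, whole updates are sent over parallel queues, so no update waits for a second part. The closest work is that of Dong \emph{et al.} \cite{dong}, who placed a local queue in parallel with a transmitter and an edge server, and declared a task complete when both parts are. They analysed a Jackson network model of this system and optimised the COR and TGR numerically. Their results showed an interior optimal COR that depends on the TGR and on the number of UEs. However, a Jackson network treats the two branches, and the three service times of a task, as independent. When a task is physically split, the branches share their arrival times and all three service times come from one size.

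This dependence has a long history in queueing theory. Two queues in series with identical service times were analysed in \cite{boxma,pinedo}, and parallel queues with simultaneous arrivals and ordered service times in \cite{badila}. Fork-join networks have longest-path representations \cite{bmt}, and such representations give convexity in the parameters \cite{sy}. Work \cite{sw} showed that convex steady-state means can be nondifferentiable, even on dense sets, when the input laws have atoms. Locking of an optimal ratio at rational values is also known in the periodic routing of whole jobs \cite{gh}. We use the path and convexity ideas, together with the known M/G/1 age formula \cite{inoue}. Our motivations are as follows:
\begin{enumerate}
\item To our knowledge, no exact optimal COR is known for the MAoI of a task stream split between a processor and a tandem.
\item Independence hides the event that both parts of a task finish at exactly the same time. This event turns out to govern the optimum.
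\item We know of no analysis of what the equal-finish split costs in freshness.
\end{enumerate}

We consider Poisson arrivals, a fixed COR, first-come-first-served (FCFS) queues, and service times proportional to a task size with finite variance. Our contributions in this model are as follows:
\begin{enumerate}
\item The optimal COR equals the equal-finish ratio precisely when the TGR is at most an explicit critical value, and is strictly larger above it (Theorem \ref{th1}). This gives a two-thirds rule for exponential sizes (Corollary \ref{cor23}).
\item The jointly optimal COR and TGR are unique. They have a closed form when the UE is fast enough relative to the remote branch. In general, the optimal balance of the branches is monotone in their relative speed, and its flat steps are exactly the balances at which some finite batch of tasks ties with positive probability (Theorem \ref{th2}).
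\item With optimised TGRs, the equal-finish split is within a factor $1.494\ldots$ of the optimum for every size law and all speeds. No smaller constant is valid (Theorem \ref{th3}).
\end{enumerate}

Section \ref{s2} describes the model. Section \ref{s3} states the results, whose longer proofs are in the appendices. Section \ref{s4} evaluates them numerically, and Section \ref{s5} concludes.

\section{System Model}\label{s2}
\subsection{Network Model}
We follow one UE in the network of \cite{dong}. Its BS shares a bandwidth $B_{\rm tot}$ and a computing frequency $f^{\rm B}$ equally among $n_{\rm u}$ UEs. The UE has computing frequency $f$. A task has $\bar L$ bits on average and needs $C$ cycles per bit. For a whole task of average size, the local, transmission and edge service times are
\[
G=\frac{C\bar L}{f},\quad
K=\frac{n_{\rm u}\bar L}{B_{\rm tot}\Theta\log_2(1+\tau)},\quad
H=\frac{n_{\rm u}C\bar L}{f^{\rm B}},
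\]
where $\Theta$ is the successful transmission probability at the signal-to-interference threshold $\tau$. As in \cite{dong}, the link is represented by its average rate, which does not depend on the COR or TGR. Our results hold for arbitrary constants $G,K,H>0$. We write
\[
U=K+H,\quad g=\frac GU,\quad \eta=\frac HU,\quad \kappa=\max\{\eta,1-\eta\}.
\]

\subsection{Computing Offloading Model}
Tasks are generated by a Poisson process of rate $\xi=1/m$. Their normalised sizes are independent of this process and of each other, and are distributed as a variable $L>0$ with
\[
\E[L]=1,\qquad \mu_2=\E[L^2]<\infty .
\]
Every task is split with the same COR $\beta\in[0,1]$. A task of size $L$ needs time $(1-\beta)GL$ at the local processor. In parallel, it needs time $\beta KL$ at the transmitter and afterwards time $\beta HL$ at the edge server. All three queues are FCFS with infinite buffers. The task is complete when both parts are, and returning the result takes no time. The values $\beta=0$ and $\beta=1$ give local and remote computing.

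This is the data partitioning described in \cite{dong}, but it is not the Jackson network analysed there. In that network, the arrivals of a branch are thinned by its share, and its service times are also multiplied by that share. Here both branches receive every task, so the amount of data processed is the amount generated.

Put $a=(1-\beta)G$ and $v=\beta U$. The system is stable if and only if $\max\{a,\kappa v\}<m$. We call $\sigma=a/v$ the \emph{balance}, so that
\begin{equation}\label{bal}
\beta=\frac{g}{g+\sigma},\qquad v=\frac{G}{g+\sigma}.
\end{equation}
Two CORs are distinguished:
\[
\beta_0=\frac{G}{G+K+H},\qquad \beta_1=\frac{G}{G+\max\{K,H\}}.
\]
The \emph{equal-finish ratio} $\beta_0$ has $\sigma=1$ and $a=v=a_0:=GU/(G+U)$. The ratio $\beta_1$ has $\sigma=\kappa$ and maximises the stable range of TGRs.

\subsection{Investigated Performance Metrics}
The MAoI is the long-run time average of the AoI. Tasks complete in order, so in steady state it is \cite{kaul}
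\begin{equation}\label{aoi}
D(m,a,v)=\frac{\E[AT]+\E[A^2]/2}{\E[A]},
\end{equation}
where $T$ is the system time of a task and $A$ is the preceding arrival interval. We set $D=\infty$ for an unstable system. The infimum over both the COR and TGR is denoted by $\Delta^*$. The infima over the TGR alone, with $\beta=0$, $1$ and $\beta_0$, are denoted by $\Delta^{\rm l}$, $\Delta^{\rm e}$ and $\Delta^{\rm eq}$.

\section{Performance Analysis}\label{s3}
We first express the MAoI through the completion times of finite batches. We then optimise the COR at a given TGR, optimise both together, and bound the cost of the equal-finish split.

\subsection{Batch Representation of the MAoI}
Number the tasks backwards from a tagged task $1$, with sizes $L_1,L_2,\ldots$. Define
\begin{align*}
S_k&=L_1+\cdots+L_k,\\
R_k&=\max_{1\le j\le k}\Big\{\eta\sum_{i=1}^{j}L_i+(1-\eta)\sum_{i=j}^{k}L_i\Big\},\\
F_k&=\max\{aS_k,\,vR_k\}.
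\end{align*}
Thus $F_k$ is the time needed to complete tasks $k,\ldots,1$ if they all arrive together at an empty system. Choosing $j=1$ or $j=k$ gives the strict inequality in
\begin{equation}\label{Rb}
\kappa S_k<R_k\le\kappa S_k+(1-\kappa)\max_{j\le k}L_j .
\end{equation}
Moreover, $R_1=S_1$ and $R_k<S_k$ for $k\ge2$. Let $E_1,E_2,\ldots$ be independent unit exponentials, independent of the sizes. Put $Z_1=0$ and $Z_k=E_1+\cdots+E_k$ for $k\ge2$.

\begin{lemma}\label{l1}
For a stable system,
\begin{equation}\label{rep}
D(m,a,v)=m+\E\Big[\max_{k\ge1}\,(F_k-mZ_k)\Big]<\infty .
\end{equation}
The maximum is attained at an almost surely unique index $N$. The function $D$ is jointly convex and positively homogeneous of degree one.
\end{lemma}
\begin{proof}
See Appendix \ref{aA}.
\end{proof}

In particular, the design problem is convex in $(1/\xi,\beta)$. Lemma \ref{l1} also limits the gain of partial offloading.

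\begin{corollary}\label{gain}
The optimised MAoIs satisfy $1/\Delta^*\le1/\Delta^{\rm l}+1/\Delta^{\rm e}$.
\end{corollary}
\begin{proof}
Dropping either branch in \eqref{rep} and using homogeneity gives $D\ge(1-\beta)\Delta^{\rm l}$ and $D\ge\beta\Delta^{\rm e}$. Hence $D/\Delta^{\rm l}+D/\Delta^{\rm e}\ge1$.
\end{proof}

For $0<\rho<1$, let $\ell(\rho)=\E[e^{-\rho L}]$ and
\begin{align}
p(\rho)&=\frac{1-\rho}{\ell(\rho)},\qquad
\varphi(\rho)=1+\frac{\rho\mu_2}{2(1-\rho)}+\frac{p(\rho)}{\rho},\notag\\
q(\rho)&=\frac{\mu_2\rho(2-\rho)}{2(1-\rho)^2}+1-p(\rho)+p'(\rho).\label{pq}
\end{align}
Note that $p+q=(\rho\varphi)'$. When $\sigma\ge1$, the remote branch never finishes last, and the system behaves as one M/G/1 queue.

\begin{lemma}\label{l2}
If $a\ge v$ and $\rho=a/m\in(0,1)$, then $D=a\varphi(\rho)$, and
\[
\Prob(N=1)=p(\rho),\quad \E[L_N]=\rho\mu_2+p(\rho)\E[Le^{-\rho L}].
\]
\end{lemma}
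\begin{proof}
See Appendix \ref{aA}. The formula for $D$ is the known M/G/1 result \cite{inoue}.
\end{proof}

We next split the critical batch $N$ according to which branch finishes it last:
\begin{gather*}
\alpha=\E[S_N;\sigma S_N>R_N],\quad \gamma=\E[R_N;\sigma S_N<R_N],\\
\theta=\E[S_N;\sigma S_N=R_N].
\end{gather*}

\begin{lemma}\label{l3}
Let $\bx=(m,a,v)$ be stable, with $a,v>0$.
\begin{enumerate}
\item[(i)] The one-sided derivative of $D$ in the direction $\bu=(u_m,u_a,u_v)$ is
\begin{multline}\label{dir}
D'(\bx;\bu)=(1-\E[Z_N])u_m+\alpha u_a+\gamma u_v\\
+\theta\max\{u_a,\sigma u_v\}.
\end{multline}
\item[(ii)] Given the sizes, each $k\ge1$ has positive probability of being equal to $N$.
\item[(iii)] If $\bx$ and $\bx'$ are stable, have balances in $(\kappa,1]$, and are not proportional, then $D(\bx+\bx')<D(\bx)+D(\bx')$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{aA}.
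\end{proof}

\subsection{Optimal COR at a Given TGR}
The last term of \eqref{dir} is a corner. At $\beta_0$, every task that finds the system empty produces a tie, whatever its size. The resulting corner holds the optimum in place over a whole range of TGRs.

\begin{theorem}\label{th1}
Let $\xi<1/G+1/\max\{K,H\}$, so that some COR is stable. The MAoI has a unique minimiser $\beta^*(\xi)$, and it lies in $[\beta_0,\beta_1)$. The equation $p(\rho)=gq(\rho)$ has a unique root $\rho_{\rm c}\in(0,1)$, and
\[
\beta^*(\xi)=\beta_0\iff \xi\le\xi_{\rm c}:=\rho_{\rm c}/a_0 .
\]
In this case the minimum MAoI is $a_0\varphi(\xi a_0)$.
\end{theorem}
\begin{proof}
See Appendix \ref{aB}.
\end{proof}

The threshold depends on $K$ and $H$ only through their sum. For the exponential sizes of \cite{dong}, it has a simple uniform version.

\begin{corollary}\label{cor23}
Let $L$ be exponential and put $\rho=\xi a_0$. The ratio $\beta_0$ is optimal if and only if $\rho<1$ and
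\begin{equation}\label{expc}
g\le\frac{(1-\rho)^3(1+\rho)}{\rho^2(2-\rho)^2}.
\end{equation}
For given $\xi$ and $G$, it is optimal for all $K,H>0$ if and only if $\xi G\le2/3$.
\end{corollary}
\begin{proof}
Here $p=1-\rho^2$ and $q=\rho^2(2-\rho)^2/(1-\rho)^2$, which gives \eqref{expc}. Since $\xi G=\rho(1+g)$, condition \eqref{expc} is equivalent to
\[
\xi G\le\rho\Big(1+\frac pq\Big)=\frac23+\frac{(1-2\rho)^2(3-2\rho)}{3\rho(2-\rho)^2}.
\]
If $\xi G\le2/3$, then $\rho<1$ and this inequality holds. If $\xi G>2/3$, the choice $g=2\xi G-1$ gives $\rho=1/2$ and violates it.
\end{proof}

\subsection{Joint Optimisation of the COR and TGR}
By Lemma \ref{l3}(iii), $D(m,1,1)$ is strictly convex in $m$. Hence $\varphi$, which diverges at $0$ and $1$, has a unique minimiser $\rho^*$. Write $\varphi^*=\varphi(\rho^*)$, so that $\Delta^{\rm eq}=\varphi^*a_0$. Define the set of \emph{tie balances}
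\[
\mathcal T=\{\sigma\in(\kappa,1]:\ \Prob(R_k=\sigma S_k)>0\text{ for some }k\}.
\]
This set involves no queueing and always contains $1$.

\begin{theorem}\label{th2}
Fix the size law and the ratio $K/H$. The jointly optimal COR and TGR are unique, and the optimal balance $\sigma^*(g)$ depends on $G$ and $U$ only through $g$.
\begin{enumerate}
\item[(i)] The map $\sigma^*$ is continuous and nonincreasing from $(0,\infty)$ onto $(\kappa,1]$. The optimal COR $g/(g+\sigma^*(g))$ is strictly increasing in $g$.
\item[(ii)] For $\sigma\in(\kappa,1]$ and $g>0$,
\begin{equation}\label{step}
\sigma^*(g)=\sigma\iff\frac{\gamma}{\alpha+\theta}\le g\le\frac{\gamma+\sigma\theta}{\alpha},
\end{equation}
where $\alpha,\gamma,\theta$ are evaluated at a minimiser of $m\mapsto D(m,\sigma,1)$. This interval has positive length if and only if $\sigma\in\mathcal T$.
\item[(iii)] The ratio $\beta_0$ is jointly optimal if and only if
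\[
g\le g_{\rm c}:=\frac{p(\rho^*)}{\varphi^*-p(\rho^*)}.
\]
In this case the optimal TGR is $\rho^*/a_0$, and $\Delta^*=\varphi^*a_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{aC}.
\end{proof}

Since $g$ is inversely proportional to both $f$ and $n_{\rm u}$, the jointly optimal COR strictly decreases in each of them. The shape of $\sigma^*$ depends on the arithmetic of the task sizes.

\begin{corollary}\label{stairs}
\begin{enumerate}
\item[(i)] If $L$ has no atoms, the only flat step of $\sigma^*$ is at $\sigma=1$.
\item[(ii)] If $L$ is constant, the steps are exactly at $\kappa+(1-\kappa)/k$, $k=1,2,\ldots$.
\item[(iii)] Suppose that the values of $L$ are the positive multiples of some unit, each with positive probability, as for geometric sizes. Then there is a step at $\kappa+(1-\kappa)r$ for every rational $r\in(0,1]$. The map $\sigma^*$ is a devil's staircase, in the sense that it is continuous, monotone and nonconstant, but locally constant on a dense open set.
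\end{enumerate}
\end{corollary}
\begin{proof}
(i) A tie with $\sigma<1$ forces one of finitely many linear forms in the sizes to vanish. Each form has the coefficient $1-\sigma\ne0$ on some $L_j$, so this has probability zero.

(ii) Here $S_k=k$ and $R_k=\kappa k+1-\kappa$.

(iii) Let $r=i/n$, and take one task of $i$ units and $n-i$ tasks of one unit. Give the large task index $1$ if $\eta\le1/2$, and the last index otherwise. The upper bound in \eqref{Rb} is then attained, so $R_k/S_k=\kappa+(1-\kappa)r$. Thus $\mathcal T$ is dense. If $\sigma^*$ is not constant on an interval, its image has a point of $\mathcal T$ in its interior, and the interval contains the corresponding step.
\end{proof}

For constant sizes, a finite recursion gives the MAoI at every balance in $(\kappa,1]$.

\begin{lemma}\label{l4}
Let $L\equiv1$, $\rho=a/m<1$, and $\kappa+(1-\kappa)/n\le\sigma\le1$ for an integer $n\ge2$. Let $Q_n$ have the generating function
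\[
\E[z^{Q_n}]=\frac{(1-\rho)(1-z)}{e^{-\rho(1-z)}-z}.
\]
Let $\Pi_k$ be Poisson with mean $\xi(F_{k+1}-F_k)$, independently of each other and of $Q_n$. Put $Q_k=(Q_{k+1}+\Pi_k-1)^+$ for $k=n-1,\ldots,2$. Then
\[
D=m+v+m\,\E[(Q_2+\Pi_1-2)^+].
\]
For $n=2$ and $\delta=(v-a)/m$, this is
\begin{equation}\label{n2}
D=2a-m+\frac{m\rho^2}{2(1-\rho)}+m(1-\rho)e^{\delta}(1-\delta+e^\rho).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{aA}.
\end{proof}

\subsection{Cost of the Equal-Finish Split}
For constant sizes, the minimum $\varphi^*$ is the optimal age of the M/D/1 queue with unit service time:
\[
\phiD=\min_{0<\rho<1}\Big\{1+\frac{\rho}{2(1-\rho)}+\frac{(1-\rho)e^\rho}{\rho}\Big\}=2.9540\ldots
\]
It is attained at $\rho_{\rm D}=0.629\ldots$. This number controls the worst case over all size laws.

\begin{theorem}\label{th3}
For every size law with finite variance and all $G,K,H>0$,
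\[
\frac{\Delta^{\rm eq}}{\Delta^*}\le\frac{2\phiD}{1+\phiD}=1.494\ldots
\]
The bound is approached for constant sizes with $K=H$ as $g\to\infty$.
\end{theorem}
\begin{proof}
See Appendix \ref{aD}.
\end{proof}

Variable sizes increase $\varphi^*$, which might be expected to increase the loss. However, long busy periods tend to be opened by large tasks, and such a task must cross both remote stages in full. The proof shows that the second effect always compensates for the first.

\section{Numerical Results and Analysis}\label{s4}
The numbers in this section are rounded evaluations of the formulas above. No simulation is used.

\subsection{Validation}
For exponential sizes, Lemma \ref{l2} gives $D=m+a+a\rho^2/(1-\rho)$, which agrees with the local computing formula of \cite{dong}. At $\delta=0$, equation \eqref{n2} agrees with Lemma \ref{l2} for constant sizes. Table \ref{tab} lists the constants of Theorem \ref{th2}(iii). Its values of $\rho^*$ agree with the classical optimal loads of about $0.53$ and $0.63$ \cite{kaul,inoue}.

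\begin{table}[t]
\centering
\caption{Constants of the Closed-Form Joint Optimum}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
Size law & $\rho^*$ & $\varphi^*$ & $p(\rho^*)$ & $g_{\rm c}$\\ \hline
Exponential & 0.531 & 3.484 & 0.718 & 0.260\\ \hline
Constant & 0.629 & 2.954 & 0.696 & 0.308\\ \hline
\end{tabular}
\end{table}

\subsection{Analysis}
The default parameters of \cite{dong} give $G=1.8$~s, $H=0.8$~s, $K=(0.8/\Theta)$~s and $\xi=0.2$~s$^{-1}$, with exponential sizes. Since $\xi G=0.36<2/3$, the exact optimal COR in our model is $1.8/(2.6+0.8/\Theta)$ for every $\Theta$. For $\Theta=1/2$ it equals $3/7$, and it keeps this value up to $\xi_{\rm c}=0.387$~s$^{-1}$. If the number of UEs is varied, then $g\le22.5/n_{\rm u}$. The closed-form joint optimum therefore applies for every $\Theta$ once $n_{\rm u}\ge87$.

For constant sizes with $K=H$, the first step is $g\le0.308$. The second is at $\sigma=3/4$. Minimising \eqref{n2} there gives $\rho=0.644$, at which $\alpha=2.150$, $\gamma=0.746$ and $\theta=0.0495$. By \eqref{step}, the second step is $0.339\le g\le0.364$. The optimal balance thus drops from $1$ to $3/4$ while $g$ grows by only about $10\%$.

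Corollary \ref{gain} says that the percentage reductions relative to local and remote computing add up to at most $100\%$. Reductions of $51\%$ and $61\%$ at one operating point are reported in \cite{dong}. They were obtained in the Jackson model, where splitting reduces the total work, and they cannot both be attained in the present model.

\section{Conclusion}\label{s5}
For Poisson tasks that keep their size in three FCFS queues, we have determined exactly when the equal-finish split minimises the MAoI. We have also characterised the steps of the jointly optimal design and found the sharp worst-case cost $1.494\ldots$ of the equal-finish split under optimised TGRs. For nonconstant sizes, we have no closed form for the MAoI strictly between $\beta_0$ and $\beta_1$. We have also not shown that $\beta^*(\xi)$ is monotone above $\xi_{\rm c}$. These questions, and CORs that depend on the task size or the queue state, are left for future work.

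\begin{appendices}
\section{Proofs of Lemmas \ref{l1}--\ref{l4}}\label{aA}
\subsection{Proof of Lemma \ref{l1}}
Let $A_i$ be the interval between the arrivals of tasks $i+1$ and $i$. Unrolling the FCFS recursions, the local and remote system times of task $1$ are
\[
\sup_k\Big(aS_k-\sum_{i<k}A_i\Big),\qquad \sup_k\Big(vR_k-\sum_{i<k}A_i\Big).
\]
Hence $T=\sup_k(F_k-\sum_{i<k}A_i)$. By \eqref{aoi}, $D=m+\E[(A_1/m)T]$. Weighting the exponential variable $A_1$ by $A_1/m$ turns it into a sum of two independent exponentials of mean $m$. This gives the identity in \eqref{rep}.

For finiteness, put $b=\max\{a,\kappa v\}$ and choose $0<\epsilon<m-b$. By \eqref{Rb},
\[
F_k-mZ_k\le(bS_k+\epsilon k-mZ_k)+\sum_{j\ge1}(vL_j-\epsilon j)^+ .
\]
The last sum has finite mean because $\mu_2<\infty$. The supremum of the first term also has finite mean, as it is bounded by a constant-mean initial term plus the maximum of a random walk with negative drift and finite variance \cite{kw}.

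Almost surely, $\max_{j\le k}L_j/k\to0$, so $F_k/k\to b$, while $Z_k/k\to1$. The supremum is therefore attained. The maximiser is unique because, given the sizes, $Z_k-Z_j$ has a density for $k\ne j$. Finally, the maximum is a supremum of linear functions of $(m,a,v)$, which proves convexity and homogeneity.

\subsection{Proof of Lemma \ref{l2}}
Here $F_k=aS_k$. The variable
\[
V=\max_{k\ge2}\{a(S_k-L_1)-m(Z_k-Z_2)\}
\]
is the stationary system time of task $2$ in an M/G/1 queue. The maximising index is the task that opened its busy period. Let $X$ be the size of that task. The pair $(V,X)$ is independent of $(L_1,Z_2)$.

Regard $mZ_2$ as the second point of an independent Poisson process of rate $\xi$, and let $Q$ be the number of its points in $[0,V]$. Then $N\ge2$ if and only if $Q\ge2$, and in that case $L_N=X$. Jointly with $X$, the variable $Q$ is distributed as the number of tasks left behind by a typical departure.

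A busy period opened by size $L$ serves $1+\rho L/(1-\rho)$ tasks on average, and the overall mean is $1/(1-\rho)$. Exactly one of its departures leaves no task. With probability $e^{-\rho L}$ there is no other departure. Otherwise, the number left behind visits $1$ before $0$, and each such visit is the last with probability $\ell$. The renewal-reward theorem gives, for $h\ge0$,
\begin{align*}
\E[h(X)]&=\E[h(L)(1-\rho+\rho L)],\\
\E[h(X);Q=0]&=(1-\rho)\E[h(L)],\\
\E[h(X);Q=1]&=p\,\E[h(L)(1-e^{-\rho L})].
\end{align*}
Taking $h=1$ gives $\Prob(N=1)=\Prob(Q\le1)=p$. Taking $h(L)=L$ gives
\[
\E[L_N;N\ge2]=\rho\mu_2-p+p\,\E[Le^{-\rho L}].
\]
Adding $\E[L_1;N=1]=p$ yields $\E[L_N]$. Finally,
\[
D=m+a+m\E[(Q-2)^+]=\E[V]+mp,
\]
since $m\E[Q]=\E[V]$ and $2\Prob(Q=0)+\Prob(Q=1)=1-\rho+p$. The Pollaczek--Khinchine formula $\E[V]=a+a\rho\mu_2/(2(1-\rho))$ gives $D=a\varphi(\rho)$.

\subsection{Proof of Lemma \ref{l3}}
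(i) Almost surely, only finitely many indices compete in \eqref{rep} on a neighbourhood of $\bx$. By uniqueness, $N$ is constant on a smaller, random neighbourhood. The directional derivative of $F_N$ is $u_aS_N$, $u_vR_N$ or $S_N\max\{u_a,\sigma u_v\}$, according as $\sigma S_N$ is greater than, less than or equal to $R_N$. Difference quotients of a convex function are bounded by those over a fixed small step on either side. These are integrable by Lemma \ref{l1}, so dominated convergence gives \eqref{dir}.

(ii) Put $s_k=F_{k+1}-F_k>0$ and $Y_k=m(Z_{k+1}-Z_k)$. The $Y_k$ are independent and have positive densities on $(0,\infty)$. Given the sizes, the following event has positive probability: $Y_j<s_j$ for $j<k$, and $Y_k$ exceeds the finite variable
\[
\sup_{i>k}\{F_i-F_k-m(Z_i-Z_{k+1})\},
\]
which does not involve $Y_1,\ldots,Y_k$. On this event $N=k$.

(iii) The maximum in \eqref{rep} is subadditive in the parameters. If equality holds in expectation, then it holds almost surely. A maximising index for $\bx+\bx'$ is then maximising for both $\bx$ and $\bx'$, so $N=N'$ almost surely. Since $N'$ is unchanged by scaling, we may rescale $\bx'$ so that $m'=m$.

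Suppose that $s_k<s_k'$ with positive probability for some $k$. Require $Y_j<\min\{s_j,s_j'\}$ for $j<k$ and $s_k<Y_k<s_k'$. As in (ii), also require $Y_{k+1}$ to be so large that no index above $k+1$ competes in either system. This event has positive probability and gives $N=k$, $N'=k+1$, a contradiction. By symmetry, $s_k=s_k'$ almost surely for all $k$.

Thus $F_k-F_k'$ does not depend on $k$. Both balances exceed $\kappa$, so this difference equals $(a-a')S_k$ for all large $k$. Hence $a=a'$ and $F_1=F_1'$. Both balances are at most $1$, so $F_1=vL_1$ and $F_1'=v'L_1$. Therefore $v=v'$, and the original vectors are proportional.

\subsection{Proof of Lemma \ref{l4}}
Let $W_k=\max_{i\ge k}\{F_i-F_k-m(Z_i-Z_k)\}$. Then
\[
D=m+v+\E[W_1],\qquad W_k=(W_{k+1}+s_k-Y_k)^+ .
\]
Since $F_k=ak$ for $k\ge n$, $W_n$ is a stationary M/D/1 waiting time. By the Pollaczek--Khinchine transform, the number of points of an independent rate-$\xi$ Poisson process in $[0,W_n]$ is distributed as $Q_n$.

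Adding $s_k$ to the length of an interval adds $\Pi_k$ points. Subtracting an exponential time of mean $m$ and taking the positive part removes one point, if there is one. The variable $Y_k$ is one such time for $k\ge2$, and $Y_1$ is the sum of two. This proves the recursion and the formula for $D$.

For $n=2$, we have $\E[Q_2]=\rho^2/(2(1-\rho))$ and $\E[\Pi_1]=\rho-\delta$. The sum $Q_2+\Pi_1$ equals $0$ with probability $(1-\rho)e^\delta$, and $1$ with probability $(1-\rho)e^\delta(e^\rho-1-\delta)$. These values give \eqref{n2}.

\section{Proof of Theorem \ref{th1}}\label{aB}
Fix $m$. Increasing $\beta$ moves $\bx$ in the direction $(0,-G,U)$, and $D$ is convex in $\beta$.

If $\beta<\beta_0$ is stable, then so is $\beta_0$. On this range $D=a\varphi(a/m)$ is strictly increasing in $a$ by \eqref{rep}, so $\beta_0$ is strictly better. At $\beta_1$, inequality \eqref{Rb} gives $\alpha=\theta=0$, so the derivative in $\beta$ exists and equals $U\gamma>0$. By convexity, no $\beta\ge\beta_1$ is optimal.

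On $[\beta_0,\beta_1]$, stability means $a<m$. There $D$ is continuous and satisfies
\begin{equation}\label{coer}
D\ge a\varphi(a/m),
\end{equation}
which diverges as $a\uparrow m$. A minimiser therefore exists and lies in $[\beta_0,\beta_1)$. Distinct CORs give nonproportional vectors $\bx$, so Lemma \ref{l3}(iii) shows that it is unique.

Now let $\beta=\beta_0$ and $\rho=\xi a_0<1$. Since $\sigma=1$, a tie occurs exactly when $N=1$. This event is independent of $L_1$, so $\gamma=0$ and $\theta=p$. The derivative in the direction $(0,1,0)$ is $\alpha+\theta$ by \eqref{dir}, and $(\rho\varphi)'=p+q$ by Lemma \ref{l2}. Hence $\alpha=q$. The right derivative in $\beta$ is therefore
\[
D'(\bx;(0,-G,U))=Up-Gq .
\]
By convexity, $\beta_0$ is optimal if and only if $p\ge gq$.

It remains to study this condition as a function of $\rho$. The index $N$ maximises $\rho S_k-Z_k$, so it is nondecreasing in $\rho$ on every sample path. Hence $q=\E[S_N;N\ge2]$ is positive and nondecreasing. Also $p=\Prob(Z_2>V/m)$ is strictly decreasing, because $V/m$ is strictly increasing in $\rho$. By \eqref{pq}, $(p,q)\to(1,0)$ as $\rho\to0$, and $p\to0$ as $\rho\to1$. Thus $p-gq$ is continuous, strictly decreasing, and changes sign exactly once.

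\section{Proof of Theorem \ref{th2}}\label{aC}
By Appendix \ref{aB}, it suffices to minimise over $\beta\in[\beta_0,\beta_1]$. The bound \eqref{coer} diverges as $a/m$ tends to $0$ or $1$, so a joint minimiser exists. Its balance lies in $(\kappa,1]$. All designs lie in the plane $a/G+v/U=1$, which contains no two distinct proportional vectors. Lemma \ref{l3}(iii) gives uniqueness.

For $\sigma>0$, define
\[
w(\sigma)=\min_m D(m,\sigma,1).
\]
The minimum is attained, because $D\ge b\varphi(b/m)$ with $b=\max\{\sigma,\kappa\}$. The function $w$ is convex, being a partial minimum of a convex function. By \eqref{bal} and homogeneity,
\begin{equation}\label{wmin}
\Delta^*=G\min_{\sigma>0}\frac{w(\sigma)}{g+\sigma}.
\end{equation}
In particular, $\sigma^*$ depends only on $g$.

Fix $\sigma\in(\kappa,1]$ and a minimising $m$. By \eqref{dir}, $\E[Z_N]=1$, and therefore
\begin{equation}\label{euler}
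w(\sigma)=\E[F_N]=\sigma(\alpha+\theta)+\gamma .
\end{equation}
A number $s$ is a subgradient of $w$ at $\sigma$ if and only if $(0,s)$ is a subgradient of $(m,a)\mapsto D(m,a,1)$ at $(m,\sigma)$. By \eqref{dir}, this means $\alpha\le s\le\alpha+\theta$.

The balance $\sigma$ is optimal in \eqref{wmin} if and only if the line through $(-g,0)$ and $(\sigma,w(\sigma))$ lies below $w$. This is equivalent to
\[
\alpha\le\frac{w(\sigma)}{g+\sigma}\le\alpha+\theta .
\]
We have $\alpha>0$ by Lemma \ref{l3}(ii), since $\sigma S_k>R_k$ for all large $k$. Substituting \eqref{euler} now gives \eqref{step}. That interval has positive length if and only if $\theta>0$. By Lemma \ref{l3}(ii), this holds if and only if $\sigma\in\mathcal T$, which proves (ii).

At $\sigma=1$, Appendix \ref{aB} and \eqref{euler} give $\gamma=0$, $\theta=p(\rho^*)$ and $\alpha=\varphi^*-p(\rho^*)$. This proves (iii).

For $\sigma<1$, the event $N=1$ shows that $\gamma>0$. Thus \eqref{step} contains a positive $g$ for every $\sigma\in(\kappa,1]$, and $\sigma^*$ is onto. Let $g<g'$ have optimal balances $\sigma$ and $\sigma'$. Multiplying the two optimality inequalities from \eqref{wmin} gives
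\[
(g+\sigma')(g'+\sigma)\le(g+\sigma)(g'+\sigma'),
\]
that is, $(g'-g)(\sigma'-\sigma)\le0$. So $\sigma^*$ is nonincreasing, and a monotone map onto an interval is continuous. Finally, $\sigma^*(g)/g$ is strictly decreasing, so the optimal COR is strictly increasing. This proves (i).

\section{Proof of Theorem \ref{th3}}\label{aD}
Let $N$ be the maximiser at $\bx=(1/\rho^*,1,1)$. As in \eqref{euler}, $\E[Z_N]=1$ and $\E[S_N]=\varphi^*$. Using this same index in \eqref{rep} at any other parameters gives $D(m,\sigma,1)\ge\E[R_N]$. Since $\sigma^*\le1$, equation \eqref{wmin} yields
\begin{equation}\label{ratio}
\frac{\Delta^{\rm eq}}{\Delta^*}=\frac{\varphi^*}{g+1}\cdot\frac{g+\sigma^*}{w(\sigma^*)}\le\frac{\varphi^*}{\E[R_N]} .
\end{equation}
Put $c=\phiD/2$ and $s^2=\mu_2-1$. As functions of $\rho$, define
\begin{gather*}
\zeta=\frac{\E[(1-L)e^{-\rho L}]}{\ell},\qquad y=\frac{1-\rho}{\rho},\\
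\nu=1-\rho+\rho^2,\qquad P=(1-\rho)e^\rho .
\end{gather*}
At $\rho=\rho^*$, let $\Lambda=\E[L_N]$ and $J=\Lambda-1+(1-p)\zeta$. We will prove
\begin{align}
\E[R_N]&\ge\frac{\varphi^*+1}{2}+\frac J4,\label{I1}\\
c(2+J)&\ge\varphi^*.\label{I2}
\end{align}
Together they give $\E[R_N]\ge\varphi^*(1+1/\phiD)/2$, which proves the upper bound by \eqref{ratio}. We use the numerical facts $2.954<\phiD<2.955$ and $0.62<\rho_{\rm D}<0.63$.

\subsection{Preliminary Estimates}
Jensen's inequality gives $\ell\ge e^{-\rho}$, so $p\le P\le1$. We have $\ell\zeta=e^{-\rho}\E[(1-L)(e^{\rho(1-L)}-1)]$, and $0\le z(e^{\rho z}-1)\le(e^\rho-1)z^2$ for $z\le1$. Hence
\begin{equation}\label{z1}
0\le\zeta\le1,\qquad \ell\zeta\le(1-e^{-\rho})s^2 .
\end{equation}
By Lemma \ref{l3}(iii), $\varphi=1+\mu_2/(2y)+y/\ell$ is strictly convex in $y$. Its derivative is
\begin{equation}\label{dy}
\frac{{\rm d}\varphi}{{\rm d}y}=\frac{\nu+\rho(1-\rho)\zeta}{\ell}-\frac{\mu_2}{2y^2}.
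\end{equation}
At $\rho_{\rm D}$, the constant-size case gives $e^\rho\nu=1/(2y^2)$. There \eqref{z1} gives $\zeta\le(e^\rho-1)s^2\le s^2$, and $\rho(1-\rho)\le\nu$. So the first term of \eqref{dy} is at most $e^\rho\nu\mu_2$, and the derivative is nonpositive. Consequently $\rho^*\le\rho_{\rm D}<0.63$. From now on, $\rho=\rho^*$.

Let $M$ be a median of $L$ and put $d=\E|L-M|$. Since $\ell\ge e^{-\rho}>1/2$, we have $|e^{-\rho L}-\ell|\le\ell$. The identity $\ell\zeta=\E[(M-L)(e^{-\rho L}-\ell)]$ then gives
\begin{equation}\label{z2}
\zeta\le d .
\end{equation}

Next, let $\chi(z)=9(e^z-1-z)-4z(e^z-1)$. Then $\chi(0)=\chi'(0)=0$ and $\chi''(z)=e^z(1-4z)$. So $\chi\ge0$ for $z\le1/4$ by convexity. Since $\chi(0.63)>0.01$, concavity extends this to $z\le0.63$. For $z=\rho(1-L)$, we have $\E[z]=0$ and
\[
1-\frac pP=\frac{\E[e^z-1-z]}{\E[e^z]},\qquad \rho\zeta=\frac{\E[z(e^z-1)]}{\E[e^z]}.
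\]
Therefore
\begin{equation}\label{z3}
p\le P(1-4\rho\zeta/9).
\end{equation}

Finally, Lemma \ref{l2} gives $\Lambda-1=\rho s^2-(1-\rho)\zeta$. Use \eqref{z1}, $p(2-\rho-p)\le(1-\rho/2)^2$ and $1-e^{-\rho}\le\rho/(1+\rho/2)$ to obtain
\[
(2-\rho-p)\zeta\le\frac{(1-\rho/2)^2}{(1-\rho)(1+\rho/2)}\,\rho s^2\le\rho s^2 .
\]
The last step holds for $\rho\le2/3$. Thus $\Lambda-1\ge(1-p)\zeta$, and
\begin{equation}\label{z4}
0\le J\le2(\Lambda-1).
\end{equation}

\subsection{Proof of \eqref{I1}}
Suppose first that $\eta\ge1/2$. Choosing $j=N$ in the definition of $R_N$ gives
\[
\E[R_N]\ge\eta\varphi^*+(1-\eta)\Lambda\ge(\varphi^*+\Lambda)/2,
\]
because $S_N\ge L_N$. Now \eqref{z4} gives \eqref{I1}.

Suppose that $\eta<1/2$, and put $S'=S_N-L_1$. Let $I$ be an event of probability $1/2$ with $L_1\le M$ on $I$ and $L_1\ge M$ off $I$, using independent randomisation if $L_1=M$. Then $\E[L_1;I]=(1-d)/2$. The pair $(L_1,I)$ is independent of $N$, of $S'$ and of $L_N1_{\{N\ge2\}}$.

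Choose $j=N$ on $I\cap\{N\ge2\}$ and $j=1$ otherwise. These choices give the respective lower bounds
\[
L_1+\eta S'+(1-\eta)(L_N-L_1),\qquad L_1+(1-\eta)S'
\]
for $R_N$. Since $S'=0$ when $N=1$, the terms in $S'$ contribute $\E[S']/2=(\varphi^*-1)/2$. Moreover,
\begin{align*}
2\,\E[L_N-L_1;I,N\ge2]&=(\Lambda-p)-(1-p)(1-d)\\
&=\Lambda-1+(1-p)d\ge J
\end{align*}
by \eqref{z2}. As $J\ge0$ and $1-\eta>1/2$, inequality \eqref{I1} follows.

\subsection{Proof of \eqref{I2}}
Put $\nu_1=\nu+\rho(1-\rho)\zeta$. The derivative \eqref{dy} vanishes at $\rho^*$, so
\[
\varphi^*=1+\frac p\rho(1+\nu_1),\qquad \rho\mu_2=2(1-\rho)\frac p\rho\,\nu_1 .
\]
Also $2+J=2-\rho+\rho\mu_2-(p-\rho)\zeta$. Define
\begin{gather*}
\lambda=2c(1-\rho)-1>0,\\
b_0=(1-\lambda\nu)/\rho,\qquad b_1=c-\lambda(1-\rho).
\end{gather*}
Substitution shows that $r:=c(2+J)-\varphi^*$ equals
\[
r=c(2-\rho)-1+c\rho\zeta-p(b_0+b_1\zeta).
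\]
If $b_0\le0$, then $p\le1$, $b_1\le c$ and $\zeta\le1$ give $r\ge c-1>0$.

Assume $b_0>0$. Then $\lambda(1-\rho)\le\lambda\nu<1<c$, so $b_1>0$. Apply \eqref{z3} to $pb_0$, and $p\le P$ to $pb_1\zeta$. Using $b_1=c-1+\rho b_0+\lambda\rho^2$, we get $r\ge(1-\zeta)r_0+\zeta r_1$, where
\begin{align*}
r_0&=c(2-\rho)-1-Pb_0,\\
r_1&=2c-1-Pb_0(1+5\rho/9)-P(c-1+\lambda\rho^2).
\end{align*}
It remains to show that $r_0$ and $r_1$ are nonnegative.

Let $\psi(y)=1+1/(2y)+ye^{1/(1+y)}$ be the function $\varphi$ for constant sizes. It is convex, with minimum $2c$ at $y_{\rm D}=(1-\rho_{\rm D})/\rho_{\rm D}\in(0.58,0.62)$. Since $y\ge y_{\rm D}$, we have $\psi'(y)=e^\rho\nu-1/(2y^2)\ge0$. Direct substitution gives $r_0=2c-\psi(y)+\lambda y\psi'(y)$. By convexity, $2c\ge\psi(y)+(y_{\rm D}-y)\psi'(y)$. Hence
\[
r_0\ge\frac{\psi'(y)}{1+y}\Big[(2c-2)y^2-(2-y_{\rm D})y+y_{\rm D}\Big].
\]
The quadratic is positive, because $(2-y_{\rm D})^2<2.02<2.2<4(2c-2)y_{\rm D}$. Thus $r_0\ge0$.

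For $r_1$, the bound $2c>2.954$ gives
\[
b_0\le4.908(1-\rho)-\frac{0.954}{\rho}+2.954\rho^2 .
\]
The right-hand side and $P$ are both concave on $(0,0.63]$. Their tangents at $\rho=1/2$ give
\[
b_0\le0.3535+1.862\rho,\qquad P\le0.825(1.5-\rho).
\]
The product of these two linear functions has maximum below $1.1$. Next, $\lambda\rho^2\le\rho^2(1.955-2.955\rho)\le0.127$, so $c-1+\lambda\rho^2\le0.605$. Therefore
\begin{align*}
r_1&\ge1.954-1.1(1+5\rho/9)-0.5(1.5-\rho)\\
&=0.104-\rho/9>0 .
\end{align*}
This proves \eqref{I2}.

\subsection{Sharpness}
Let $L\equiv1$ and $K=H$. At $(a,v)=(1/2,1)$ we have $F_k=(k+1)/2$, so $w(1/2)=(\phiD+1)/2$. By \eqref{wmin},
\[
\frac{\Delta^{\rm eq}}{\Delta^*}\ge\frac{2\phiD}{1+\phiD}\cdot\frac{g+1/2}{g+1},
\]
which tends to the stated constant as $g\to\infty$.
\end{appendices}

\end{document}
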